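\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\QEDA}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\begin{document}
\title{A Memory Trichotomy for the Duality Gap of Average-Cost Constrained Multi-agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cooperative Constrained Multi-agent Reinforcement Learning (CMARL), memoryless agents that randomize independently can have a positive duality gap. This paper determines how much private memory removes the gap. We consider known finite average-cost games with a commonly observed ergodic state, conditionally independent private signals, Slater's condition, and $K$ constraints that must hold almost surely. If joint actions are observed, $K+1$ memory states per agent give zero duality gap, and $K$ states do not suffice in general. For any fixed dynamics and observation structure, the number of bits per agent needed for a gap of $\varepsilon$, in the worst case over costs and budgets, is $O(1)$, $\Theta(\log\log(1/\varepsilon))$ or $\Theta(\log(1/\varepsilon))$. The case is decided by two directed graphs and by whether there is more than one state. In particular, bounded memory suffices exactly when some agent reaches all others through a chain of agents, each able to change the support of the next one's observations. The two unbounded lower bounds hold for one fixed pair of cost functions and almost every budget.
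\end{abstract}

\section{Introduction}
Primal-dual methods for constrained reinforcement learning rest on strong duality, which holds for a single agent \cite{altman,paternain}. Chen, Zhou and Huang \cite{chen} showed that it fails for a team. An optimal solution of the dual may require the agents to randomize between two joint actions, and independent coins cannot do this without sometimes producing a third.

Kahe and Kebriaei \cite{kahe} proposed a distributed actor-critic method for the dual of the average-cost problem. Their sub-optimality bound contains the duality gap as an additive term. Their agents observe the joint action at every step, but the policies being trained discard this information and depend only on the current state. We ask whether the dual value can be reached by agents that remain independent and keep a small memory, and how the required memory depends on what they observe.

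For finite ergodic games under Slater's condition, we answer both questions, the second up to a constant factor in the number of bits. In the setting of \cite{kahe} with one constraint, one bit per agent is enough. In general, the answer depends on whether an agent's action can make an observation \emph{possible}, or can only make it \emph{more likely}.

\textbf{Related Works: }
Meeting several constraints by time-sharing between stationary policies is classical for one controller \cite{ross,altman}, as are almost-sure constraints \cite{rossvar}. Khan and Subramanian \cite{khan} study strong duality for discounted teams with unrestricted history dependence. State augmentation \cite{calvo} uses real-valued multipliers as memory. Its recent multi-agent version \cite{amaya} assumes separable dynamics and runs consensus on the multipliers. Bernstein et al.\ \cite{bernstein} supply finite-state controllers with an external correlation device. Correlation generated by play itself is studied in repeated games \cite{lehrer,gossner}, and teams without shared randomness are studied for reachability in \cite{brice}. To our knowledge, the memory needed to close the duality gap has not been determined.

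The closest technical work is that of Hellman and Cover \cite{hellman}. They showed that an automaton of fixed size can separate two i.i.d.\ sources with vanishing error only if the log-likelihood ratio is unbounded. Our detectors are versions of their tests. Their lower bound does not cover our setting, in which the automata drive each other's observations and share the randomness of the state. We also use the Markov chain tree theorem as in \cite{leighton,ocinneide}, coin simulation \cite{neumann,knuth}, sources with adversarial bounded bias \cite{santha}, and the idea of coding by timing \cite{verdu}.

\textbf{Contributions: }
Under the assumptions of Section II, we obtain the following results.
\begin{enumerate}
\item When joint actions are observed, $K+1$ memory states give zero duality gap for any number of agents and states. This number is optimal (Theorem \ref{thm:K}).
\item We classify all observation structures into three memory regimes, with bounds that match up to a constant factor in the number of bits (Theorem \ref{thm:main}).
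\item Outside the first regime, we show that finite-memory agents can coordinate with vanishing error on only countably many frequencies (Proposition \ref{prop:rigid}).
\item With at least two states, we reach the dual value of a general continuous, compact parameterization up to an error exponentially small in the number of memory states (Proposition \ref{prop:param}).
\end{enumerate}
These results concern what a team can implement when the model is known. We make no claim about the convergence of a learning rule.

\textbf{Notation: }
Vector inequalities are coordinatewise, and $\mathbb{I}[\cdot]$ is an indicator. A directed graph is \emph{rooted} if some vertex has a path to every other vertex. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the dynamics and the observation kernels, and may change between lines.

\section{Problem Formulation of CMARL with Memory}
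There are $N\ge2$ agents and a finite state space $\cS$. Agent $n$ has a finite action set $\cA_n$ with $|\cA_n|\ge2$, and $\cA=\prod_n\cA_n$. The transition kernel is $P(s'|s,a)$. The team costs $c_0,g_1,\dots,g_K:\cS\times\cA\to[0,1]$ may be averages of local costs, as in \cite{kahe}. The budget vector is $b\in\mathbb{R}^K$, with $K\ge1$.

Let $\cU_n=\cA_n^{\cS}$ be the set of deterministic policies of agent $n$, and let $\cU=\prod_n\cU_n$.

\begin{assumption}\label{as:erg}
Under every $u\in\cU$, the state chain is irreducible and aperiodic.
\end{assumption}

For a stationary product policy $\pi$, let $V(\pi)=(J(\pi),G(\pi))$ list the long-run averages of $c_0$ and of $g_1,\dots,g_K$.

\begin{assumption}\label{as:obs}
All agents observe the state. After a transition $(s,a,s')$, agent $n$ also receives a signal $y_n$ from a finite set, with law $O_n(\cdot|s,a,s')$. The signals are independent given $(s,a,s')$.
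\end{assumption}

A signal may contain the joint action, the actions of neighbors seen over unreliable links, a noisy cost sample, or nothing.

\begin{assumption}\label{as:slater}
(Slater's condition). Some stationary product policy satisfies $G_k\le b_k-\sigma$ for all $k$, where $\sigma\in(0,1]$.
\end{assumption}

\begin{definition}[Finite-Memory Controller]
In an \emph{$m$-state controller}, agent $n$ has a private memory $z_n$ with at most $m$ values and a fixed initial value. It draws $a_n$ from a law depending on $(s,z_n)$. It then draws its next memory from a law depending on $(s,z_n,a_n,s',y_n)$. These laws do not depend on time, and all draws use independent private randomness.
\end{definition}

The process $x=(s,z,a)$ is a finite Markov chain. It almost surely enters a recurrent class, and the average costs converge to their means under the stationary law of that class. A controller is \emph{feasible} if these means satisfy $G\le b$ in every class reachable from some initial state. Its \emph{cost} is the largest $J$ among these classes. For a chain with one recurrent class, this is the usual expected average cost criterion.

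Let $\mathbf{P}^*_m$ be the infimum of the cost over feasible $m$-state controllers. With $\pi$ ranging over stationary product policies, define
\begin{align*}
\mathbf{D}^*&=\sup_{\lambda\ge0}\inf_\pi\ \big[J(\pi)+\lambda^\top(G(\pi)-b)\big],\\
\Delta_m&=\mathbf{P}^*_m-\mathbf{D}^*.
\end{align*}
Then $\Delta_1$ is the duality gap in \cite{kahe}.

Let $Q_n(s',y_n|s,a)=P(s'|s,a)O_n(y_n|s,a,s')$ be the law of what agent $n$ observes.

\begin{definition}[Influence and Support Graphs]
Both graphs have the agents as vertices. The \emph{influence graph} has an edge $i\to n$, for $i\ne n$, if $Q_n(\cdot|s,a)\ne Q_n(\cdot|s,a')$ for some $s$ and some $a,a'$ that differ only in coordinate $i$. The \emph{support graph} has this edge if, for some such $s,a,a'$, the two laws have different supports.
\end{definition}

\begin{definition}[Test Game]
Call two actions of each agent $0$ and $1$, and let $\mathbf{0},\mathbf{1}$ be the unanimous joint actions. The \emph{test game} with parameter $\beta\in(0,1/2)$ has the given dynamics and observations. Its cost $c_0$ is $0$ at $\mathbf{0}$, is $1/2$ at $\mathbf{1}$, and is $1$ elsewhere. It has one constraint, with $g_1=\mathbb{I}[a\ne\mathbf{1}]$ and $b_1=1-\beta$.
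\end{definition}

The test game satisfies Assumption \ref{as:slater} with $\sigma=1/2$.

\section{Algorithms}
Given weights $w$ on finitely many stationary product policies, called \emph{modes}, the team tries to spend a fraction $w_u$ of its time in mode $u$. A controller \emph{realizes $w$ within $t$} if, in every reachable recurrent class, each of the $K+1$ mean costs is within $t$ of the corresponding entry of $\sum_uw_uV(u)$. We describe three controllers.

\textit{Controller I --- Observed deviations:}
Suppose everyone observes the action of agent 1. Let $u^1,\dots,u^q\in\cU$ have positive weights $w_1,\dots,w_q$, and let $0<\eta<\min_jw_j$. In Algorithm \ref{alg:one}, a rare deviation tells the team to advance to the next mode.

\begin{algorithm}[H]
\caption{Mode switching with observed actions}\label{alg:one}
\begin{algorithmic}[1]
\STATE Every agent sets its memory to $j=1$.
\LOOP
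\STATE Each agent $n\ne1$ plays $u^j_n(s)$.
\STATE Agent 1 plays $u^j_1(s)$ with probability $1-\eta/w_j$, and another action otherwise.
\STATE If $a_1\ne u_1^j(s)$, every agent advances $j$ cyclically.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\textit{Controller II --- State-driven timers:}
Suppose $|\cS|\ge2$ and each mode has an irreducible aperiodic state chain. All agents run the same deterministic automaton on the state sequence. Fix an integer $r$, discard the modes with $w_j<2^{-r/4}$, and visit the others cyclically.

In mode $j$, some state $s_j$ has two possible successors, since otherwise the chain would be a periodic cycle. Mark one successor and wait for $s_j$. Label each subsequent excursion from $s_j$ by whether it starts with the marked successor. Read excursions in pairs until the two labels differ, and output the first label of that pair. This yields independent fair bits \cite{neumann}. Let $t_j\ge1$ be the mean time per bit.

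Read the bits in blocks of $r$, each block encoding an integer in $[0,2^r)$. Leave mode $j$ after the first block whose value is below $\lceil2^{r/2}t_j/w_j\rceil$. Comparing one digit at a time requires $O(r)$ memory states.

\textit{Controller III --- Pulse relay:}
In general, an edge $i\to n$ works only when all other agents play particular actions, and $n$ cannot tell who caused a change in its observations. We let the agents visit all configurations at random, and encode messages in the lengths of short pulses.

At each time, agent $n$ follows some $u_n\in\cU_n$, called its \emph{posture}. Let $\varphi_n^u$ be the stationary law of its \emph{record} $(s,s',y_n)$ under the joint posture $u$. Define its \emph{reading} $\Sigma_n(u)$ as the support of $\varphi_n^u$ when using the support graph, and as $\varphi_n^u$ itself when using the influence graph. There are finitely many readings.

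Suppose the chosen graph is rooted, and fix a spanning tree directed away from a root. For each non-root $n$, there are $v^n,\tilde v^n\in\cU$ that differ only at the parent of $n$ and satisfy $\Sigma_n(v^n)\ne\Sigma_n(\tilde v^n)$. Indeed, take the constant policies $a,a'$ that witness the edge, and recall that every state has positive stationary probability. Number the pairs $(n,u)$, with $n$ a non-root and $u\in\cU$, by distinct integers $\ell(n,u)\in\{1,\dots,L\}$.

Algorithm \ref{alg:two} is written in continuous time, with parameters $\alpha,\rho\in(0,1)$. Lemma \ref{lem:impl} converts it into a controller.

\begin{algorithm}[H]
\caption{Pulse relay at agent $n$}\label{alg:two}
\begin{algorithmic}[1]
\STATE Keep a \emph{mode} and a \emph{register} in $\cU$, a \emph{stance} in $\cU_n\cup\{*\}$, the child being pulsed (if any), a stored reading, and a \emph{stage} $j\in\{0,\dots,L+1\}$.
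\STATE The posture is $\tilde v^i_n$ while pulsing child $i$. Otherwise it is the stance, or the agent's component of its mode if the stance is $*$.
\STATE The root redraws its mode from $w$ at rate $\rho$. A non-root copies its register to its mode at rate $1$. A change of mode cancels the agent's pulse.
\STATE The stance moves from $*$ to each element of $\cU_n$ at rate $\alpha$, and returns at rate $1$.
\STATE If not pulsing, start a pulse to each child $i$ at rate $1$. It has \emph{type} $\ell=\ell(i,\text{mode})$ and expires at rate $\rho^{-2\ell}$.
\STATE If the reading equals the stored one and $j\ge1$, decrease $j$ by one at rate $\rho^{1-2j}$.
\STATE If they differ, \emph{react} at rate $\rho^{-2L-1}$, as follows. If $j=\ell(n,u)$ for some $u$, write $u$ to the register (a \emph{reception}). In all cases, store the reading and set $j=L+1$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
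We state the two theorems first. The subsections then treat observed actions, the general upper bounds, and the lower bounds.

\begin{theorem}\label{thm:K}
(Zero Duality Gap with Observed Actions). Under Assumptions \ref{as:erg}--\ref{as:slater}, if all agents observe the action of agent 1, then $\Delta_{K+1}=0$. For every $K$, some game satisfying these assumptions, with observed joint actions, has $\Delta_K\ge1/(4K^2)$.
\end{theorem}

\begin{theorem}\label{thm:main}
(Memory Trichotomy). Fix dynamics and observations satisfying Assumptions \ref{as:erg} and \ref{as:obs}. The upper bounds below hold for all $K$, costs and budgets satisfying Assumption \ref{as:slater}. The lower bounds hold in the test game, for Lebesgue-almost every $\beta$ and all $m$, with $c_\beta>0$ independent of $m$.
\begin{enumerate}
\item[(a)] If the support graph is rooted, then $\Delta_m=0$ for $m\ge C$.
\item[(b)] Suppose it is not rooted, and either $|\cS|\ge2$ or the influence graph is rooted. Then $\Delta_m\le C\sigma^{-1}\exp(-m^c)$, and the test game has $\Delta_m\ge c_\beta\exp(-m^C)$.
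\item[(c)] If $|\cS|=1$ and the influence graph is not rooted, then $\Delta_m\le C/(\sigma m)$, and the test game has $\Delta_m\ge c_\beta m^{-C}$.
\end{enumerate}
\end{theorem}

Fix $K$ and $\sigma\le1/2$. In the three cases, the least number of bits $\log_2m$ that guarantees $\Delta_m\le\varepsilon$ for all costs and budgets is therefore $O(1)$, $\Theta(\log\log(1/\varepsilon))$ and $\Theta(\log(1/\varepsilon))$. For $K>1$, one repeats the constraint of the test game.

\subsection{Strong Duality with Observed Actions}
\begin{lemma}\label{lem:lp}
Under Assumptions \ref{as:erg} and \ref{as:slater}, $0\le\Delta_m\le1$. For each $t\in(0,\sigma]$, there is a distribution $w$ on at most $K+1$ elements of $\cU$ such that any controller realizing $w$ within $t$ is feasible and has cost at most $\mathbf{D}^*+2t/\sigma$.
\end{lemma}
\textit{Proof:} Under Assumption \ref{as:erg}, the stationary state-action laws form a polytope whose vertices come from $\cU$ \cite{puterman}. So the cost vector of any stationary policy, and of any recurrent class of any controller, lies in the convex hull of $V(\cU)$. In particular, memory does not change the dual function. Linear programming duality gives
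\begin{equation}\label{eq:lp}
\mathbf{D}^*=\min_w\Big\{\sum_uw_uJ(u):\sum_uw_uG(u)\le b\Big\},
\end{equation}
so $\Delta_m\ge0$. The Slater policy shows that $\Delta_m\le1$.

Mix an optimum of \eqref{eq:lp} with the Slater point, giving the latter weight $t/\sigma$. This shows that \eqref{eq:lp} with budgets $b_k-t$ has value at most $\mathbf{D}^*+t/\sigma$. A basic optimal solution of that program has at most $K+1$ positive weights and has the required property. \QEDA

\textit{Proof of Theorem \ref{thm:K}:} Run Algorithm \ref{alg:one} with the weights of Lemma \ref{lem:lp}. All agents hold the same index $j$. This index is a Markov chain with stationary law $w$, and deviations have frequency $q\eta\le(K+1)\eta$.

Fix one of the cost functions $f$, with average $V_f(u^j)$ in mode $j$. Let $h_j\ge0$ solve the Poisson equation
\begin{multline}\label{eq:poisson}
f(s,u^j(s))+\sum_{s'}P(s'|s,u^j(s))h_j(s')\\=h_j(s)+V_f(u^j),
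\end{multline}
and let $H$ bound all $h_j$. In stationarity, $f(s,a)+h_{j'}(s')-h_j(s)$ has the same mean as $f$, where $j'$ is the next index. Given $(s,j)$ and no deviation, its mean is $V_f(u^j)$. On a deviation it differs from $V_f(u^j)$ by at most $1+H$. Hence $w$ is realized within $(K+1)(1+H)\eta$. Letting $\eta\to0$ and then $t\to0$ gives $\Delta_{K+1}=0$.

For the second claim, take one state and two agents with actions $0,\dots,K$. The cost is $0$ at $(0,0)$, is $1/2$ at $(k,k)$ for $k\ge1$, and is $1$ elsewhere. Let $g_k=\mathbb{I}[a\ne(k,k)]$ and $b_k=1-\beta$, with $\beta=1/(2K^2)$. Uniform play on $\{1,\dots,K\}$ is strictly feasible, and \eqref{eq:lp} gives $\mathbf{D}^*=K\beta/2\le1/4$.

Consider a feasible $K$-state controller, the stationary law $\mu$ of a reachable class, and $e=\mu(a_1\ne a_2)$. Some action $k$ has probability at most $1/2$ in every memory state of agent 1. Actions are independent given the memories, so
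\[
\mu(k,k)\le\mu(a_1\ne k,\ a_2=k)\le e.
\]
If $k\ge1$, then $e\ge\beta$ and the cost is at least $\mathbf{D}^*+\beta$. If $k=0$, the cost is $e+(1-e-\mu(0,0))/2\ge1/2$. \QEDA

\subsection{Upper Bounds for General Observations}
\begin{lemma}\label{lem:timer}
Let $|\cS|\ge2$. Fix finitely many stationary product policies with irreducible aperiodic state chains. For large $r$, Controller II realizes any weights on them within $O(2^{-r/4})$. The constants may depend on these policies, but not on the weights or costs.
\end{lemma}
\textit{Proof:} For large $r$, all thresholds are at most $2^r$. Put $W=r2^{r/2}$. By Wald's identity, a stay in mode $j$, from any starting state, has mean length
\[
\frac{rt_j2^r}{\lceil2^{r/2}t_j/w_j\rceil}+O(1)=Ww_j+O(r).
\]
By the Poisson equation and optional stopping, its mean total cost is this length times the average cost of the mode, up to $O(1)$.

In any recurrent class, the average cost is the mean cost of one round of all modes divided by its mean length, under the stationary law of the states at which rounds begin. The discarded modes have total weight $O(2^{-r/4})$, and the claim follows. \QEDA

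This controller never leaves the given family of policies, so it also applies to parameterized classes.

\begin{proposition}\label{prop:param}
(General Parameterization). Let $|\cS|\ge2$, and let the product policies $\pi_\theta$ depend continuously on $\theta$ in a compact set $\Theta$. Suppose each has an irreducible aperiodic state chain and one is strictly feasible. Let $\mathbf{D}^*_\Theta$ be the dual value over this class. For all $m$, some feasible $m$-state controller that switches among at most $K+2$ of these policies has cost at most $\mathbf{D}^*_\Theta+Ce^{-cm}$. Here $c,C$ depend on the game and the class.
\end{proposition}
\textit{Proof:} The convex hull of $\{V(\pi_\theta)\}$ is compact. By the minimax theorem, $\mathbf{D}^*_\Theta$ is the least $J$ on its part with $G\le b$. A minimizer is not an interior point of the hull in $\mathbb{R}^{K+1}$. By Carath\'eodory's theorem in a supporting hyperplane, it is a mixture of $K+1$ policies. Add the strictly feasible policy with weight $t/\sigma$, where $\sigma$ is its margin. Apply Lemma \ref{lem:timer} with $r$ proportional to $m$ and $t=O(2^{-r/4})$. For small $m$, use the strictly feasible policy alone. \QEDA

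The next three lemmas analyze Controller III.

\begin{lemma}\label{lem:det}
(Detectors). For $\delta\in(0,1/2)$, agent $n$ has an automaton, driven by its records, whose output is $\Sigma_n(u)$ with probability at least $1-\delta$ under every stationary law, for every fixed $u\in\cU$. For support readings it has $O(1)$ states, independently of $\delta$. For influence readings we assume $|\cS|=1$, and it has $O((\log(1/\delta))^C)$ states.
\end{lemma}
\textit{Proof:} For supports, keep one bit for each record value $\omega$. Set it when $\omega$ occurs, and otherwise clear it with probability $\eta$. If $\varphi_n^u(\omega)=0$, the bit is zero in stationarity. Otherwise, the time since the last occurrence of $\omega$ has bounded mean, so the bit is zero with probability $O(\eta)$. Take $\eta$ small.

If $|\cS|=1$, the records are i.i.d. For each $\omega$, choose a threshold $\vartheta$ strictly between each two consecutive values in $\{\varphi_n^u(\omega):u\in\cU\}$. For each pair $(\omega,\vartheta)$, keep a counter on $\{0,\dots,2r\}$. When $\omega$ occurs it moves up with probability $1-\vartheta$. Otherwise it moves down with probability $\vartheta$. Moves beyond the ends are ignored.

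The drift is $\varphi_n^u(\omega)-\vartheta$, which is bounded away from zero. In stationarity, the counter lies in the half indicated by this sign, except with probability $O(e^{-cr})$. These signs determine $\varphi_n^u$. Take $r=O(\log(1/\delta))$. \QEDA

\begin{lemma}\label{lem:relay}
Run Algorithm \ref{alg:two} with exact readings and fixed $\alpha$. In every stationary law, the law of the joint posture is within $C\alpha+o(1)$ of $w$ in $L_1$ as $\rho\to0$, uniformly in $w$.
\end{lemma}
\textit{Proof:} Call a change of a mode, stance or pulse a \emph{move}. Only moves change readings. All moves except expiries have bounded rates, and each expiry follows a start. So moves have stationary frequency $O(1)$.

A move occurs between any two reactions of an agent, and a reaction occurs between any two entries to a stage $\ell\in\{1,\dots,L\}$. This stage is left at rate at least $\rho^{1-2\ell}$. Balancing entries and exits gives
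\begin{equation}\label{eq:stage}
\Pr(\text{stage }\ell)=O(\rho^{2\ell-1}),\quad \Pr(\text{type }\ell\text{ is on})\le\rho^{2\ell}.
\end{equation}

\emph{Wrong receptions are rare.} Call a reception at $n$ \emph{wrong} if the value $u$ it writes differs from the parent's current mode. Let $\ell=\ell(n,u)$. The reception ends a maximal interval in which the reading differs from the stored one. The stage is $\ell$ throughout this interval, which began with a move. If that move was an expiry of type $\ell$, the parent's mode must have changed afterwards. Thus each wrong reception can be charged to its own move, made while $n$ is in stage $\ell$, that is not an expiry of type $\ell$.

Moves of bounded rate and expiries of types below $\ell$ have total rate $O(\rho^{2-2\ell})$. By \eqref{eq:stage}, their frequency during stage $\ell$ is $O(\rho)$.

An expiry of type $\ell'>\ell$ during stage $\ell$ exits the set $\{\text{stage }\ell,\ \text{type }\ell'\text{ is on}\}$. This set is entered either by the start of the pulse or by a descent from stage $\ell+1$. The entry frequency is at most
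\[
O(\rho^{2\ell-1})+\rho^{-2\ell-1}\rho^{2\ell'}=O(\rho).
\]
Entries and exits balance, so wrong receptions have frequency $O(\rho)$.

\emph{Receptions are frequent.} Start from any configuration. The stances are autonomous irreducible chains, so at time $1/2$ they equal $v^n$ with probability at least $c(\alpha)>0$. With probability $1-o(1)$, no pulse is on and no move occurs during $[1/2-\sqrt\rho,1/2]$, and the stored reading of $n$ is current at time $1/2$.

From such a configuration, with probability bounded below, the next move occurs within time $1/4$ and starts a pulse to $n$. Let $\ell$ be its type. The reading changes from $\Sigma_n(v^n)$ to $\Sigma_n(\tilde v^n)$. With probability $1-O(\rho)$, agent $n$ then reacts, its stage descends to $\ell$, the pulse expires, and $n$ reacts again. Indeed, each of these steps is faster by a factor of order at least $1/\rho$ than any event that could disrupt it. The last reaction is a reception. So, for small $\rho$, a reception occurs within unit time with probability at least $c(\alpha)$.

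\emph{The modes agree.} In a stationary window of length $T$, a wrong reception or a redraw by the root has probability $O(\rho T)$. Along each path of the tree, wait in turn for a reception at the next agent and for that agent's next copy. The probability that these waits do not all finish within $T$ tends to zero as $T\to\infty$, uniformly for small $\rho$. Outside these events, all modes equal the root's mode at the end of the window.

Thus the modes agree with probability $1-o(1)$. The root's mode has law $w$. With probability $1-O(\alpha)-O(\rho^2)$, all stances are $*$ and no pulse is on. \QEDA

\begin{lemma}\label{lem:impl}
Suppose the chosen graph is rooted and all agents have detectors of error $\delta$. Then any $w$ on $\cU$ is realized within $C\delta^c$ by a controller whose memory size is at most $C$ times the largest detector size.
\end{lemma}
\textit{Proof:} Let $\chi$ denote a configuration of Algorithm \ref{alg:two}, with joint posture $u(\chi)$. A \emph{$\delta$-perturbation} is obtained by averaging the rates of each agent $n$, in each configuration $\chi$, over a law of readings that gives mass at least $1-\delta$ to $\Sigma_n(u(\chi))$. Define
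\[
\mathcal{E}(\delta)=\inf_{\alpha,\rho}\ \sup\ \|\mathrm{law}(u(\chi))-w\|_1,
\]
where the supremum is over $w$, $\delta$-perturbations and their stationary laws.

For fixed $\alpha,\rho$, every limit of such laws as $\delta\to0$ is stationary for exact readings and the limiting $w$. By compactness and Lemma \ref{lem:relay}, $\mathcal{E}(\delta)\to0$. The configuration space is fixed and the rates are rational in the parameters, so $\mathcal{E}$ is semialgebraic by the Tarski--Seidenberg theorem. A bounded semialgebraic function that tends to zero at $0^+$ is at most $C\delta^c$ \cite{bcr}. Choose $\alpha,\rho$ within $\delta$ of the infimum.

Now let each agent play its posture and run its detector. At each step it makes each jump of Algorithm \ref{alg:two} with probability $\eta$ times its rate, using the detector output as its reading. Let $\mu$ be a limit of stationary laws of this controller as $\eta\to0$.

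At $\eta=0$ the configuration is frozen. Hence, under $\mu$ and given $\chi$, the state and detectors are stationary for $u(\chi)$. The conditional cost vector is therefore $V(u(\chi))$, and each detector errs with conditional probability at most $\delta$. Divide the balance equations for $\chi$ by $\eta$ and pass to the limit. Simultaneous jumps have probability $O(\eta^2)$ and disappear. It follows that the law of $\chi$ is stationary for a $\delta$-perturbation.

So, for small $\eta$, every stationary law has costs within $\mathcal{E}(\delta)+2\delta$ of the target. The parameters $\alpha,\rho,\eta$ do not affect the memory size. \QEDA

\textit{Proof of the upper bounds in Theorem \ref{thm:main}:} If every $w$ can be realized within $t$ with $m$ states, Lemma \ref{lem:lp} gives $\Delta_m\le2t/\sigma$. For $t>\sigma$ this bound is trivial.

In case (a), Lemmas \ref{lem:det} and \ref{lem:impl} give arbitrarily small $t$ with a fixed memory size. In case (b) with $|\cS|\ge2$, use Lemma \ref{lem:timer} with the modes $\cU$. In case (b) with $|\cS|=1$, use Lemmas \ref{lem:det} and \ref{lem:impl} with influence readings.

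In case (c), all agents count time modulo $m$ from the same initial value. They allot $m_u$ slots to mode $u$, with $|m_u-mw_u|\le1$. This gives $t\le|\cA|/m$. \QEDA

\subsection{Lower Bounds on the Duality Gap}
Fix an $m$-state controller and the stationary law $\mu$ of one recurrent class. The chain $x=(s,z,a)$ has at most $M=|\cS||\cA|m^N$ states. Write $\mathsf{P}$ for its transition matrix, and put
\[
p=\mu(a=\mathbf{1}),\qquad e=\mu(a\notin\{\mathbf{0},\mathbf{1}\}).
\]
The transition probabilities of a controller are continuous parameters. The next result shows that, without a root, they cannot be used to tune $p$ continuously while keeping $e$ negligible.

\begin{proposition}\label{prop:rigid}
(Rigidity). Let Assumption \ref{as:obs} hold, and suppose the support graph is not rooted. There is a set $F_m\subset[0,1]$, independent of the controller and the class, such that
\begin{equation}\label{eq:rigid}
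|F_m|\le D_m,\qquad \mathrm{dist}(p,F_m)\le D_m\,e,
\end{equation}
with $D_m=\exp(Cm^C)$. If $|\cS|=1$ and the influence graph is not rooted, one can take $D_m=Cm^C$.
\end{proposition}

We first fix the notation for the proof. A graph without a root has two distinct strongly connected components $R_1,R_2$ that no edge enters. Take these in the support graph, and set
\[
x_i=(s,z_{R_i},a_{R_i}),\qquad o_i=(s',y_{R_i}),\qquad i=1,2.
\]
For $n\in R_i$, the support of $Q_n(\cdot|s,a)$ depends only on $(s,a_{R_i})$. By Assumption \ref{as:obs}, the support $\Omega_i(x_i)$ of $o_i$ given $x$ depends only on $x_i$. Since $R_1,R_2$ are disjoint, the support $\cS(s)$ of $P(\cdot|s,a)$ depends only on $s$.

Let $p_0$ be the least positive value of $P(s'|s,a)\prod_nO_n(y_n|s,a,s')$. Given $x$, every element of $\Omega_i(x_i)$ has probability at least $p_0$. Given $x$ and all observations, the next values $x_1',x_2'$ are independent, with laws of the form $T_i(\cdot|x_i,o_i)$.

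We use the following consequence of the Markov chain tree theorem.

\begin{lemma}\label{lem:tree}
(\cite{leighton,ocinneide}) Suppose two stochastic matrices on at most $M$ states are entrywise within a factor $\kappa$ of each other and have one recurrent class. Then their stationary laws are entrywise within a factor $\kappa^{2M}$.
\end{lemma}

For $\gamma\in(0,1)$, let $\Gamma_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\mathsf{P}^t$. The row $\Gamma_\gamma(x,\cdot)$ is the stationary law of the chain that restarts at $x$ with probability $1-\gamma$. Hence Lemma \ref{lem:tree} applies to discounted occupation measures.

The next inequality limits how strongly the two groups can be correlated. Its constant does not depend on the horizon.

\begin{lemma}\label{lem:dec}
(Decoupling). For sets $E_i$ of values of $x_i$, let $\xi_i=(1-\gamma)\sum_{t\ge0}\gamma^t\mathbb{I}[x_i^t\in E_i]$. For every initial $x$ and every $\gamma\in(0,1)$,
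\[
\E_x[\xi_1\xi_2]\le A\,\E_x[\xi_1]\,\E_x[\xi_2],\qquad A=(2/p_0)^{4M}.
\]
\end{lemma}
\textit{Proof:} Write $I_i$ for the indicator of $E_i$. Consider an auxiliary discounted decision problem on the values of $x_i$. At each step, one chooses a law $q$ for $o_i$ on $\Omega_i(x_i)$, with all entries at least $p_0/2$. The maximal value of $\E\xi_i$ satisfies $h_i=(1-\gamma)I_i+\gamma\bar h_i$, where
\begin{align*}
\bar h_i(x_i)&=\max_q\sum_oq(o)f_i(o),\\
f_i(o)&=\sum_{x_i'}T_i(x_i'|x_i,o)h_i(x_i').
\end{align*}
Let $h_i^-$ be the minimal value. The true law of $o_i$ is always an admissible choice. Therefore $\mathsf{P}h_i\le\bar h_i$, and $\psi_i(x):=\E_x\xi_i$ lies between $h_i^-(x_i)$ and $h_i(x_i)$.

Both extreme values are attained by stationary choices of $q$. The two resulting kernels are entrywise within a factor $2/p_0$. Lemma \ref{lem:tree} gives
\begin{equation}\label{eq:cmp}
h_i\le(2/p_0)^{2M}h_i^-\le(2/p_0)^{2M}\psi_i.
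\end{equation}

We claim that
\begin{equation}\label{eq:prod}
\mathsf{P}(h_1h_2)\le\bar h_1\bar h_2.
\end{equation}
At a given $x$, the left side is $\E[f_1(o_1)f_2(o_2)]$. The claim is trivial if some $f_i$ vanishes, so rescale to $\max f_i=1$. Then $\bar h_i=1-d_i$, with $d_i=\frac{p_0}{2}\sum_o(1-f_i(o))$. The true probabilities are at least $p_0$, so $\E f_i\le1-2d_i$. Consequently,
\[
\E[f_1f_2]\le\tfrac12\E[f_1+f_2]\le1-d_1-d_2\le(1-d_1)(1-d_2).
\]
This proves \eqref{eq:prod}.

The function $\Psi(x)=\E_x[\xi_1\xi_2]$ solves
\begin{multline*}
\Psi=(1-\gamma)^2I_1I_2+\gamma(1-\gamma)(I_1\mathsf{P}\psi_2+I_2\mathsf{P}\psi_1)\\+\gamma^2\mathsf{P}\Psi.
\end{multline*}
Expand $h_1h_2$, and use $\mathsf{P}\psi_i\le\bar h_i$ and \eqref{eq:prod}. This gives $h_1h_2-\Psi\ge\gamma^2\mathsf{P}(h_1h_2-\Psi)$. Iterating yields $\Psi\le h_1h_2$, and \eqref{eq:cmp} completes the proof. \QEDA

It follows that the groups cannot both switch rarely between two regimes and stay in agreement.

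\begin{lemma}\label{lem:slow}
Assign a \emph{side} in $\{0,1\}$ to each value of $x_1$ and of $x_2$. Let $e_1>0$. Suppose that, under $\mu$, the sides of $x_1,x_2$ differ with probability at most $e_1$, and the side of $x_1$ changes in one step with probability at most $2e_1$. Then one side of $x_1$ has probability at most $\exp(CM^2)e_1$.
\end{lemma}
\textit{Proof:} Let $\zeta=4^{-M-2}/(AM^2)$. One of the $M+1$ intervals $[e_1\zeta^{-j},e_1\zeta^{-j-1})$, $1\le j\le M+1$, contains none of the numbers $\mu(x)$. Write it as $[\zeta\vartheta,\vartheta)$. Call $x$ \emph{heavy} if $\mu(x)\ge\vartheta$, and \emph{light} otherwise. Since $\vartheta>e_1$, the two sides of a heavy state agree.

It suffices to show that no two heavy states lie on opposite sides. One side then has probability at most $M\vartheta\le M\zeta^{-M-2}e_1$, as required.

Suppose otherwise. Let $\Phi(\gamma)$ be the largest $\Gamma_\gamma(x,x')$ over heavy $x,x'$ on opposite sides. From a heavy state, the side changes within $t$ steps with probability at most $2te_1/\vartheta$. Hence
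\[
\Phi(1/2)\le2e_1/\vartheta\le2\zeta^2<\zeta.
\]
As $\gamma\to1$, $\Phi(\gamma)$ tends to $\max_{x'}\mu(x')\ge1/M>\zeta$. So there are $\gamma\in(1/2,1)$ and a pair $x,x'$ with $\Phi(\gamma)=\Gamma_\gamma(x,x')=\zeta$.

From any heavy state, $\Gamma_\gamma$ gives mass at most $\zeta$ to each heavy state on the opposite side. It also gives mass at most $\zeta$ to each light state, because $\mu\Gamma_\gamma=\mu$. Let $E_i$ be the set of values of $x_i$ on the side of $x'$, and let $E=\{x_1\in E_1,\ x_2\in E_2\}$. Then
\[
\E_x\xi_i\le M\zeta,\qquad \Gamma_\gamma(x',E)\ge1-M\zeta\ge1/2.
\]
In $\xi_1\xi_2$, keep only the pairs of times $t\le t'$ with $x^t=x'$ and $x^{t'}\in E$. This gives
\[
\E_x[\xi_1\xi_2]\ge\frac{\Gamma_{\gamma^2}(x,x')\,\Gamma_\gamma(x',E)}{1+\gamma}\ge4^{-M-1}\zeta.
\]
The last step uses Lemma \ref{lem:tree}: for $\gamma\ge1/2$, the restart chains for $\gamma$ and $\gamma^2$ are within a factor $2$. But Lemma \ref{lem:dec} bounds the left side by $AM^2\zeta^2=4^{-M-2}\zeta$, a contradiction. \QEDA

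\textit{Proof of Proposition \ref{prop:rigid}:} Here $D$ denotes a quantity bounded by $\exp(CM^C)$, which may grow from line to line. We show that the team nearly follows a deterministic automaton driven by the state, and then that it uses essentially one recurrent class of this automaton.

\emph{Step 1: a deterministic automaton.} For each $x_i$ and $s'\in\cS(s)$, fix an observation in $\Omega_i(x_i)$ whose state is $s'$. Let $\phi_i(x_i,s')$ be a most likely next value of $x_i$ under this observation. Given $(x,s')$, the values $x_1',x_2'$ are independent, and each equals $\phi_i(x_i,s')$ with probability at least $p_0/M$.

Fix agents $n_i\in R_i$. The \emph{label} of $x_i$ is $(s,\mathbb{I}[a_{n_i}=1])$. Its \emph{plan} $\tau_i$ maps each finite possible continuation of the state sequence, including the empty one, to the label reached by iterating $\phi_i$. Write $\tau\cdot s'$ for the plan that remains after the first continuation state $s'$. Thus $\phi_i(x_i,s')$ has plan $\tau_i\cdot s'$.

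If $\tau_1\ne\tau_2$, a shortest continuation that distinguishes them has length below $M$, since it repeats no pair $(x_1,x_2)$. With probability at least $(p_0^3/M^2)^M$, the state follows this continuation and both groups follow $\phi_i$. The joint action is then outside $\{\mathbf{0},\mathbf{1}\}$. By stationarity,
\begin{equation}\label{eq:plans}
\mu(\tau_1\ne\tau_2)\le M(M^2/p_0^3)^Me.
\end{equation}
Call a step \emph{irregular} if $\tau_1'\ne\tau_1\cdot s'$. Given an irregular step with $\tau_1=\tau_2$, group 2 follows $\phi_2$ with probability at least $p_0/M$, and then $\tau_1'\ne\tau_2'$. Therefore
\begin{equation}\label{eq:irr}
\Pr(\text{irregular})\le(1+M/p_0)\,\mu(\tau_1\ne\tau_2)\le De.
\end{equation}

\emph{Step 2: its stationary laws.} Define a Markov chain $\Pi$ on the plans of group 1. From a plan $\tau$ with current label $(s,j)$, it moves to $\tau\cdot s'$ with probability $P(s'|s,(j,\dots,j))$. Let $\nu$ be the law of $\tau_1$ under $\mu$. By \eqref{eq:irr} and the definition of $e$, $\|\nu-\nu\Pi\|_1\le De$.

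Let $\Pi^\infty$ be the Ces\`aro limit of the powers of $\Pi$, and choose one representative in each recurrent class. Positive entries of $\Pi$ are at least $p_0$, so the mean time to hit a representative is at most $Mp_0^{-M}$. For $|f|\le1$, the expected sum of $f-\Pi^\infty f$ before this time is a solution $h$ of $h-\Pi h=f-\Pi^\infty f$, with $|h|\le2Mp_0^{-M}$. Integrating against $\nu$ gives
\begin{equation}\label{eq:mix}
\|\nu-\nu\Pi^\infty\|_1\le De.
\end{equation}

\emph{Step 3: one class dominates.} Some recurrent class $\mathcal{K}$ of $\Pi$ has $\nu\Pi^\infty(\mathcal{K})\ge1/M$. Give $x_i$ the side $\mathbb{I}[\tau_i\in\mathcal{K}]$. A step of $\tau_1$ out of $\mathcal{K}$ is irregular, and steps in and out are equally frequent. By \eqref{eq:plans} and \eqref{eq:irr}, Lemma \ref{lem:slow} applies for every $e_1>De$. It yields
\[
\min\{\nu(\mathcal{K}),1-\nu(\mathcal{K})\}\le De.
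\]
We may assume $De<1/(4M)$, as otherwise the distance bound in \eqref{eq:rigid} is trivial. Then \eqref{eq:mix} forces $\nu(\mathcal{K})\ge1-De$.

So $\nu$ is within $De$ of the stationary law of $\Pi$ on $\mathcal{K}$. Also $|p-\nu(j=1)|\le e$. Hence $p$ is within $De$ of the stationary frequency of $j=1$ in $\mathcal{K}$.

Let $F_m$ collect these frequencies over all labelled deterministic automata with at most $M$ states and all their recurrent classes. The kernel $P$ is fixed, so $|F_m|\le M^2(2|\cS|M^{|\cS|})^M$. This proves the first claim.

\emph{The second claim.} Let $|\cS|=1$, and now take $R_1,R_2$ in the influence graph. Started from a state in the recurrent class, $x_1$ and $x_2$ are independent irreducible Markov chains, each of period at most $M$. The probabilities that $a_{n_1}^t=1$ and $a_{n_2}^t=1$ approach sequences $u_t,v_t$ with a common period $d\le M^2$. Hence
\begin{align*}
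e&\ge\frac1d\sum_{t=1}^d\big[u_t(1-v_t)+v_t(1-u_t)\big]\\
&\ge\frac1d\sum_{t=1}^d\min\{u_t,1-u_t\}.
\end{align*}
Also $|p-d^{-1}\sum_tu_t|\le e$. Thus $p$ is within $2e$ of a fraction in $[0,1]$ with denominator at most $M^2$. There are at most $2M^4$ such fractions. \QEDA

\textit{Proof of the lower bounds in Theorem \ref{thm:main}:} In the test game, \eqref{eq:lp} gives $\mathbf{D}^*=\beta/2$. A reachable class of a feasible controller has $p\ge\beta$, and its cost exceeds $\mathbf{D}^*$ by $(p-\beta)/2+e$. Taking $D_m\ge2$ in \eqref{eq:rigid}, we obtain
\[
\Delta_m\ge\mathrm{dist}(\beta,F_m)/D_m.
\]
The set of $\beta$ within $1/(m^2D_m)$ of $F_m$ has measure at most $2/m^2$. By the Borel--Cantelli lemma, almost every $\beta$ lies in only finitely many of these sets. Almost every $\beta$ also avoids the countable set $\bigcup_mF_m$. For such $\beta$, $\Delta_m\ge c_\beta/(mD_m)^2$ for all $m$. The two values of $D_m$ give (b) and (c). \QEDA

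\begin{remark}
The value $\mathbf{P}^*_m$ is an infimum. Controllers I and III approach it by switching more and more slowly, so the guarantees concern long-run averages. The constants for Controller III can be very large. The lower bounds use the almost-sure criterion. They do not cover controllers that meet a constraint only in expectation over several recurrent classes.
\end{remark}

\section{Application to the Cournot Game}
The Cournot game of \cite{kahe} has five firms, ten demand states with binomial transitions, and one constraint. Rescale its costs to $[0,1]$. Suppose that the budget is strictly feasible and the binomial parameter always lies in $(0,1)$. Every transition is then possible, so Assumption \ref{as:erg} holds and the state contributes no edge to the support graph.

If production levels are observed, as in \cite{kahe}, Theorem \ref{thm:K} gives zero duality gap with one bit per firm. If each firm sees only its neighbors' production in a rooted network, bounded memory still suffices, even when observations are independently erased with any fixed probability below one.

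Suppose instead that each observation is replaced by a uniformly random production level with a fixed positive probability, however small. The support graph is then empty, as it is when firms see only the demand state. In both cases $O(\log\log(1/\varepsilon))$ bits give a gap of $\varepsilon$. For the test costs on these dynamics and almost every budget, that many bits are necessary up to a constant factor.

\section{Conclusion}
For finite ergodic average-cost CMARL under Slater's condition, private memory lets independent agents approach the dual value while meeting the constraints almost surely. With observed actions, $K+1$ memory states suffice and may be needed. With conditionally independent signals, the worst-case number of bits is bounded, doubly logarithmic or logarithmic in $1/\varepsilon$, according to Theorem \ref{thm:main}. The exact powers of $m$ in cases (b) and (c), correlated private signals, and the online learning of these controllers remain open.

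\end{document}
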